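\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ser}[2]{\R^{#1}\langle\langle #2\rangle\rangle}
\newcommand{\shuffle}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\mix}{\curvearrowleft}
\newcommand{\fb}{\mathbin{\check{@}}}
\newcommand{\dfb}{\mathbin{\dot{@}}}
\newcommand{\cat}{\mathbin{\#}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rem}{\medskip\noindent{\bf Remark}: }

\begin{document}

\title[Multiplicative Feedback with Rough Inputs]{Multiplicative Feedback Interconnection of Chen--Fliess Series Driven by Rough Inputs}
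\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ebrahimi-Fard and Venkatesh computed, as a formal power series, the closed loop formed by a Chen--Fliess plant and a multiplicative dynamic controller. For a locally convergent controller and every $p\geq1$, their series, summed by word length, is shown here to converge to the closed-loop output for all inputs that are small in the $p$-variation sense of rough path theory. The only condition on the plant is that its own series converge on such inputs. For purely improper controllers this condition is also necessary. The formula and the group action are then extended to controllers driven by the derivative of the output. With at least as many inputs as outputs, the resulting group is the largest possible among causal laws whose gains are continuous in time and initially nonzero. For white noise inputs and locally convergent dynamic controllers, the closed-loop series converges almost surely for small times for all plants of Gevrey order $s$ if and only if $s\leq1/2$. A cubic plant shows that word-by-word summation fails for every $p>1$.

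\smallskip
\noindent{\bf Key words}: Chen--Fliess series; feedback; transformation groups; rough paths; white noise.

\smallskip
\noindent{\bf MSC2020}: 93C10 (primary), 60L10, 60L20, 93B52 (secondary).
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Chen--Fliess series $F_c$ describes an input-output system without reference to a state space~\cite{Fl}. Suppose that the plant $y=F_c[u]$ is placed in the loop $u_i=v_iF_{d_i}[y]$, where $v$ is the external input. For a purely improper controller $d$, Ebrahimi-Fard and Venkatesh \cite[Theorems 3.2 and 3.3]{EV} obtained the closed-loop generating series
\begin{equation}\label{eq:EV}
 c\fb d=c\mix\big(d^{\shuffle-1}\circ c\big)^{\star-1}
\end{equation}
and proved that it defines an action of the shuffle group. There are related formulas for static multiplicative controllers~\cite{V22}, for single-input single-output affine loops~\cite{GE17,EGV,V24} and for networks~\cite{GE21}. All of these concern formal series. For additive loops with integrable inputs, convergence was proved in~\cite{TG,VG} by bounding the coefficients.

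\smallskip

An input that enters multiplicatively is often a noise. Along a path of finite $p$-variation, iterated integrals of length $n$ decay in general only like $(n!)^{-1/p}$~\cite{Ly}. Accordingly, the general convergence criteria for stochastic and rough expansions ask for coefficients that grow more slowly than $n!$; see~\cite{BA,BZ,DGG}. Feedback destroys every such bound. A cubic plant with an integral controller already has a closed-loop series whose terms are almost surely unbounded along Brownian motion (Example~\ref{ex:cubic}). Hence the validity of \eqref{eq:EV} for such inputs depends on cancellations between words, and no estimate of the absolute values of the coefficients can establish it.

\smallskip

Call a series \emph{$p$-convergent} if, summed by word length, it converges on all rough inputs of sufficiently small $p$-variation (Definition~\ref{de:pconv} and Theorem~\ref{th:necessary}). For $p=1$ this is the usual local convergence. The results on the \emph{closed loop} are the following, for every $p\geq1$.

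\begin{enumerate}[(i)]
\item If $c$ is $p$-convergent and $d$ is locally convergent, then $c\fb d$ is $p$-convergent. It gives the output of the unique small solution of the loop for integrable inputs of small $p$-variation, whatever their $L_1$-norm, and the limit of these outputs for rough inputs (Theorem~\ref{th:main} and Corollary~\ref{co:EV}). No realization is assumed, and $d$ need not be purely improper.

\smallskip
\item The same holds for the larger class of loops $u_i=v_iF_{d_i}[\dot y]$ with $d$ $p$-convergent, which contains the dynamic and the analytic static controllers. The purely improper members of this class form a transformation group, and the analogue of \eqref{eq:EV} holds for them (Theorems~\ref{th:main} and~\ref{th:action}).

\smallskip
\item If there are at least as many inputs as outputs, this group cannot be enlarged. It contains every causal law, with gains continuous in time and initially nonzero, that turns all $p$-convergent plants with a given initial output into $p$-convergent closed loops (Theorem~\ref{th:maximal}).
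\end{enumerate}

\smallskip
\noindent The results on the \emph{admissible plants} are the following.

\begin{enumerate}[(i)]
\item For a purely improper, locally convergent $d$, the series $c\fb d$ is $p$-convergent if and only if $c$ is. The supremum of the admissible $p$ is therefore a feedback invariant. It takes every value in $[1,\infty]$ (Theorems~\ref{th:invariant} and~\ref{th:threshold}).

\smallskip
\item For white noise and locally convergent dynamic controllers, the closed-loop series converges up to a positive stopping time for all plants of Gevrey order $s$ exactly when $s\leq1/2$ (Theorem~\ref{th:noise}). The endpoint does not follow from the pathwise theory and has a separate proof.
\end{enumerate}

\smallskip

All the results are local, and no optimal radius is claimed. The rough path tools are classical: Lyons' extension theorem~\cite{Ly}, Young's argument of removing points from a partition~\cite{Yo}, and Gubinelli's controlled paths~\cite{Gu04,Gu10}, whose lifts are studied in~\cite{CDLF}. For finite-dimensional analytic systems, convergence by word length reflects the regular dependence of a solution on its driving path (compare~\cite{LL}), and that case is not claimed as new. Controls and stochastic equations built from iterated integrals appear in~\cite{KLP,CST}. The step added here is a majorant calculus for generating series in which the absolute value is replaced by a controlled path seminorm attached to one input, with constants that do not depend on that input.

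\smallskip

Section~\ref{sec:CF} introduces $p$-convergent series and the cascade products. Section~\ref{sec:group} contains the main estimate, which is applied to the closed loop in Section~\ref{sec:loop}. The invariant is studied in Section~\ref{sec:index} and white noise in Section~\ref{sec:noise}.

\subsection{Preliminaries: Formal Power Series}

Let $X=\{x_0,\ldots,x_m\}$ and $X'=\{x'_0,\ldots,x'_q\}$, where $m,q\geq1$.

\begin{enumerate}
\item The coefficient of a word $\eta\in X^*$ in $f\in\ser{}{X}$ is $f(\eta)$. The length of $\eta$ is $|\eta|$ and the empty word is $\one$. Series are graded by length, and $f^{(n)}$ is the component of degree $n$. Operations and properties are extended to vectors and matrices entry by entry.

\smallskip
\item The shuffle product is denoted by $\shuffle$. A vector of series is \emph{purely improper} if every entry has a nonzero constant term. It then has a shuffle inverse $d^{\shuffle-1}$.

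\smallskip
\item The left shift by a word $\zeta$ is $(\zeta^{-1}f)(\eta)=f(\zeta\eta)$. The shift $x_i^{-1}$ is written $\partial_i$.

\smallskip
\item A series has \emph{Gevrey order} $s\geq0$ if $|f(\eta)|\leq KM^{|\eta|}(|\eta|!)^s$ for some $K,M$. It is \emph{locally convergent} if this holds with $s=1$.

\smallskip
\item For power series in one variable, $\ll$ denotes inequality of all coefficients.

\smallskip
\item A polynomial $\varphi(\lambda)=\sum_{k\leq n}\varphi_k\lambda^k$ with coefficients in a seminormed space satisfies
\begin{equation}\label{eq:interp}
 \sum_k\|\varphi_k\|\leq 11^n\max_{0\leq\lambda\leq1}\|\varphi(\lambda)\|.
\end{equation}
Indeed, the absolute values of the coefficients of the $j$-th Lagrange polynomial for the nodes $0,1/n,\ldots,1$ add up to at most $(2n)^n/(j!(n-j)!)$, and $(4n)^n/n!\leq11^n$.
\end{enumerate}

A number $p\geq1$ is fixed and $L=\lfloor p\rfloor$. In Sections~\ref{sec:CF} and~\ref{sec:group}, the letter $C$ denotes constants that depend only on $p$ and on the sizes of the alphabets.

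\section{Chen--Fliess Series and Rough Inputs}\label{sec:CF}

\subsection{Inputs and Their Variation}

An \emph{input} is an integrable function $v:[0,T]\to\R^m$, where $T$ is arbitrary. Put $v_0=1$, $F_\one=1$ and
\[
 F_{x_i\eta}[v](t,s)=\int_s^tv_i(r)F_\eta[v](r,s)\,dr,
\]
and extend $F$ linearly to polynomials. Then $F_fF_g=F_{f\shuffle g}$~\cite{Fl}. The abbreviations $F_f[v](t)=F_f[v](t,0)$ and $F_f\langle v\rangle=F_f[v](T,0)$ are used throughout. Chen's identity reads
\begin{equation}\label{eq:chen}
 F_\eta[v](t,s)=\sum_{\eta=\alpha\beta}F_\alpha[v](t,r)F_\beta[v](r,s),\qquad s\leq r\leq t.
\end{equation}
The input $v$ followed by $w$ is $v\cat w$. The dilation $\delta_\lambda v$ is the input $v(t/\lambda)$ on $[0,\lambda T]$, so that $F_\eta\langle\delta_\lambda v\rangle=\lambda^{|\eta|}F_\eta\langle v\rangle$. For $\lambda=0$ it is the empty input.

The \emph{$p$-variation} of $v$ is
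\[
 \nu_p(v)=\sup\Big(\sum_j N(t_{j+1},t_j)^p\Big)^{1/p},\qquad
 N(t,s)=\max_{1\leq k\leq L}\Big(k!\sum_{|\eta|=k}|F_\eta[v](t,s)|\Big)^{1/k},
\]
with the supremum over all partitions of $[0,T]$. By \eqref{eq:chen} and the binomial theorem, $N$ is subadditive. It follows that
\[
 \nu_p(v\cat w)\leq\nu_p(v)+\nu_p(w),\qquad \nu_p(\delta_\lambda v)=\lambda\nu_p(v),
\]
and $T\leq\nu_p(v)\leq\nu_1(v)=T+\sum_{i\geq1}\|v_i\|_{L_1}$. The function $\omega(s,t)=\nu_p(v|_{[s,t]})^p$ is superadditive. Lyons' extension theorem \cite[Theorem 2.2.1]{Ly} gives, for words of every length $n$,
\begin{equation}\label{eq:lyons}
 |F_\eta[v](t,s)|\leq C^n(n!)^{-1/p}\,\nu_p(v|_{[s,t]})^n.
\end{equation}

\begin{definition}
Let $v^k$ be inputs on a common interval with $\nu_p(v^k)\leq\rho$, and suppose that $F_\eta[v^k](t,s)$ converges uniformly in $(t,s)$ for each word $\eta$. The family of limits $F_\eta[\mathbf v](t,s)$ is a \emph{$p$-rough input} $\mathbf v$ \emph{of size at most $\rho$}, and one writes $v^k\to\mathbf v$.
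\end{definition}

For Brownian motion and $p>2$, the dyadic piecewise linear approximations converge almost surely in the $p$-variation rough path metric, and the limits are the Stratonovich iterated integrals~\cite{FV}. The same convergence holds for fractional Brownian motion of Hurst index $H>1/4$ and $p>1/H$~\cite{CQ,FV}. In both cases one obtains a $p$-rough input of any prescribed size on a random interval of positive length.

\subsection{\texorpdfstring{$p$}{p}-Convergent Series}

For a homogeneous polynomial $Q$ of degree $n$, put
\[
 [Q]_p=\sup\{|F_Q\langle v\rangle| : \nu_p(v)\leq1\}.
\]
This is finite by \eqref{eq:lyons}, and $|F_Q[v](t,s)|\leq[Q]_p\,\nu_p(v|_{[s,t]})^n$ by dilation.

\begin{definition}\label{de:pconv}
A series $f$ is \emph{$p$-convergent} if $[f^{(n)}]_p\leq KM^n$ for some $K,M$ and all $n$. For inputs and rough inputs of size less than $1/M$, its Chen--Fliess series is the uniformly convergent sum $F_f[v]=\sum_nF_{f^{(n)}}[v]$.
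\end{definition}

A polynomial can be re-expanded at a later time. Given $v$, define
\[
 \tau_{t,s}f=\sum_\zeta F_{\zeta^{-1}f}[v](t,s)\,\zeta,\qquad f_s=\tau_{s,0}f.
\]
By \eqref{eq:chen}, $f_t=\tau_{t,s}f_s$ and
\begin{equation}\label{eq:recenter}
 F_f\langle v|_{[0,s]}\cat w\rangle=F_{f_s}\langle w\rangle\quad\text{for every input }w.
\end{equation}

\begin{lemma}\label{le:basic}
Let $Q$ be homogeneous of degree $n\geq1$.
\begin{enumerate}[(i)]
\item $|Q(\eta)|\leq(8n)^n[Q]_p$ for every word $\eta$.
\item If $\nu_p(v)\leq r$, then $[(Q_s)^{(k)}]_p\leq22^nr^{n-k}[Q]_p$ for $0\leq k\leq n$.
\item $[\partial_iQ]_p\leq8\cdot22^n[Q]_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $\xi_1,\ldots,\xi_n$ among $x_0,x_0+x_1,\ldots,x_0+x_m$. For $\lambda\in[0,1]^n$, the coefficients of the catenation product $e^{\lambda_1\xi_1/n}\cdots e^{\lambda_n\xi_n/n}$ are the iterated integrals of a piecewise constant input $v$ with $\nu_p(v)\leq2$. Thus $F_Q\langle v\rangle$ is a homogeneous polynomial of degree $n$ in $\lambda$, bounded by $2^n[Q]_p$. Its coefficient of $\lambda_1\cdots\lambda_n$ is $n^{-n}Q(\xi_1\cdots\xi_n)$. This coefficient is also the alternating sum of the values at the $2^n$ vertices of the cube. Finally, every word is a signed sum of at most $2^n$ products $\xi_1\cdots\xi_n$.

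(ii) By dilation one may take $r=1$. If $\nu_p(w)\leq1$, then \eqref{eq:recenter}, applied to $\delta_\lambda w$, bounds $\sum_k\lambda^kF_{(Q_s)^{(k)}}\langle w\rangle$ by $2^n[Q]_p$ for $0\leq\lambda\leq1$. Apply \eqref{eq:interp}.

(iii) Since $F_{\partial_iQ}\langle v\rangle=Q_T(x_i)$, this follows from (i) and (ii).
\end{proof}

Part (i) and dilation show in particular that a polynomial $f$ is determined by the function $v\mapsto F_f\langle v\rangle$.

\begin{proposition}\label{pr:classes}\hfill
\begin{enumerate}[(i)]
\item The $1$-convergent series are the locally convergent ones. If $p'\geq p$, then every $p'$-convergent series is $p$-convergent.
\item Left shifts, shuffle products and shuffle inverses preserve $p$-convergence.
\item Every series of Gevrey order $1/p$ is $p$-convergent.
\item If $g$ is a convergent power series in $m$ commuting variables, then $g(x_1,\ldots,x_m)$, computed with the shuffle product, is $p$-convergent.
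\end{enumerate}
\end{proposition}

\begin{proof}
Estimate \eqref{eq:lyons} gives (iii), and also $\nu_{p'}\leq C_{p'}\nu_p$. Together with Lemma~\ref{le:basic}(i), this proves (i). Part (ii) follows from Lemma~\ref{le:basic}(iii), the inequality $[P\shuffle Q]_p\leq[P]_p[Q]_p$ and the geometric series. For (iv), the component of degree $n$ evaluates to the $n$-th homogeneous term of $g$ at $\int_0^Tv$, and $|\int_0^Tv_i|\leq\nu_p(v)$.
\end{proof}

The uniform bound in Definition~\ref{de:pconv} is forced by pointwise convergence.

\begin{theorem}\label{th:necessary}
If $f$ is not $p$-convergent, then for each $\rho>0$ there is a $p$-rough input $\mathbf v$ of size at most $\rho$ for which the sequence $F_{f^{(n)}}\langle\mathbf v\rangle$ is unbounded.
\end{theorem}

\begin{proof}
Fix an input $v$ and $0<\eps\leq1$. Put $\check v(t)=v(T-t)$ and $\lambda_0=\eps/(1+\nu_p(\check v))$. The first claim is that
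\begin{equation}\label{eq:hump}
 [Q]_p\leq(11/\lambda_0)^n\sup\{|F_Q\langle v\cat w\rangle| : \nu_p(w)\leq\eps\}
\end{equation}
for $Q$ homogeneous of degree $n$. If $\nu_p(w')\leq1$, then $\varphi(\lambda)=F_Q\langle v\cat\delta_\lambda(\check v\cat w')\rangle$ is a polynomial of degree at most $n$, bounded on $[0,\lambda_0]$ by the supremum in \eqref{eq:hump}. The series $\sum_\eta(-1)^{|\eta|}F_\eta\langle\check v\rangle\eta$ belongs to the path of $v$ run backwards, so it is the catenation inverse of $\sum_\eta F_\eta\langle v\rangle\eta$. Hence $\varphi(-1)=(-1)^nF_Q\langle w'\rangle$, and \eqref{eq:interp} proves the claim.

By assumption $\limsup_n[f^{(n)}]_p^{1/n}=\infty$. Start with the empty input $v^0$ and $\eps_0=\min(1,\rho/2)$. Given $v^k$ and $\eps_k$, inequality \eqref{eq:hump} provides $n_k$ and $v^{k+1}=v^k\cat w^k$ with
\[
 \nu_p(w^k)\leq\eps_k,\qquad |F_{f^{(n_k)}}\langle v^{k+1}\rangle|\geq k+1.
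\]
By \eqref{eq:recenter}, there is $\eps_{k+1}\leq\eps_k/2$ such that no continuation of $p$-variation at most $2\eps_{k+1}$ changes this value by more than $1$.

The duration of $w^k$ is at most $\eps_k$. Extend each $v^k$ by zero to the limiting time interval. The extended inputs have $p$-variation at most $\sum_k\eps_k\leq\rho$. Their iterated integrals converge uniformly by \eqref{eq:chen} and \eqref{eq:lyons}, and the limit satisfies $|F_{f^{(n_k)}}\langle\mathbf v\rangle|\geq k$.
\end{proof}

\subsection{Cascading with a Matrix of Gains}

Let $Z=\{z_0,\ldots,z_\ell\}$ be another alphabet. A \emph{gain} is a matrix $a=(a_{ji})$ of series over $X$, with $1\leq j\leq\ell$ and $0\leq i\leq m$. It is completed by the fixed row $a_{00}=1$, $a_{0i}=0$ for $i\geq1$. For $f\in\ser{}{Z}$, define $f\mix a\in\ser{}{X}$, linearly in $f$, by
\[
 1\mix a=1,\qquad (z_jf)\mix a=\sum_{i=0}^mx_i\big(a_{ji}\shuffle(f\mix a)\big).
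\]
The component $(f\mix a)^{(n)}$ involves only components of $a$ of degree less than $n$. The gain transforms $v$ into the input $a\cdot v$ with entries $\sum_iF_{a_{ji}}[v]\,v_i$. For polynomials $f$ and $a$, induction on words gives
\begin{equation}\label{eq:subst}
 F_{f\mix a}[v]=F_f[a\cdot v].
\end{equation}
Three cases are needed.

\begin{enumerate}
\item A vector $a\in\ser{m}{X}$ is identified with the diagonal gain for which $(a\cdot v)_i=F_{a_i}[v]v_i$. This gives the mixed composition product of~\cite{EV}. With $a\star a'=a'\shuffle(a\mix a')$, one has
\begin{equation}\label{eq:star}
 (f\mix a)\mix a'=f\mix(a\star a'),
\end{equation}
and the purely improper vectors form a group under $\star$ \cite[Theorems 2.8 and 2.9]{EV}. Its unit, the vector of ones, is written $1$.

\smallskip
\item For $c\in\ser{q}{X}$ and a series $d$ over $X'$, the composition product $d\circ c$ is $d\mix a$ for the gain with $a_{j0}=c_j$ and all other entries zero. It represents $F_d[y]$, where $y=F_c[v]$.

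\smallskip
\item The gain $\nabla c=(\partial_ic_j)$ satisfies $\nabla c\cdot v=\dot y$. Thus $d\diamond c:=d\mix\nabla c$ represents $F_d[\dot y]$.
\end{enumerate}

For every gain $a$,
\begin{equation}\label{eq:ident}
\begin{gathered}
 (f\shuffle g)\mix a=(f\mix a)\shuffle(g\mix a),\\
 d\circ(c\mix a)=(d\circ c)\mix a,\qquad d\diamond(c\mix a)=(d\diamond c)\mix a.
\end{gathered}
\end{equation}
For polynomials, the two sides of each identity represent the same operator by \eqref{eq:subst}. The general case follows because each coefficient involves only finitely many coefficients of the data.

The product $\diamond$ contains the product $\circ$.

\begin{lemma}\label{le:embed}
Let $y^0\in\R^q$ and $\iota=(y^0_1+x'_1,\ldots,y^0_q+x'_q)$. Then $d\circ c=(d\circ\iota)\diamond c$ whenever $c(\one)=y^0$. If $d$ is locally convergent, then $d\circ\iota$ is $p$-convergent for every $p$, and $F_{d\circ\iota}[\dot y]=F_d[y]$ when $y(0)=y^0$ and $\nu_p(\dot y)$ is small.
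\end{lemma}

\begin{proof}
The first claim follows from $\iota\diamond c=c$ and \eqref{eq:ident}. Let $\nu_p(w)\leq1$ and $W(t)=\int_0^tw$. Then $T\leq1$ and $|W_j|\leq1$. As power series in $\lambda$,
\[
 \sum_n\lambda^nF_{(d\circ\iota)^{(n)}}\langle w\rangle=\sum_\eta d(\eta)\lambda^{|\eta|}F_\eta\langle y^0+\lambda W\rangle.
\]
The right side is majorized, term by term, by $K\sum_k\big((q+1)M\lambda(1+|y^0|+\lambda)\big)^k$. This series converges for small $\lambda$, which proves the remaining claims.
\end{proof}

\section{The \texorpdfstring{$p$}{p}-Convergent Multiplicative Feedback Group}\label{sec:group}

\subsection{A Seminorm Attached to an Input}

Fix an input $v$ with $\nu_p(v)\leq1$, and put $h(s,t)=\nu_p(v|_{[s,t]})$. Let $\pi$ be the truncation of a polynomial to degrees less than $L$, and let
\[
 |f|_h=\sum_{|\zeta|<L}h^{|\zeta|}|f(\zeta)|.
\]
For a polynomial $f$, let $\|f\|_v$ be the least $A$ such that, for all times $s$ and all $t>s$,
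\begin{equation}\label{eq:seminorm}
 |f_s|_1\leq A,\qquad |f_t-\tau_{t,s}\pi f_s|_h\leq Ah^L\quad\text{with }h=h(s,t).
\end{equation}
The second inequality then holds for every $h\geq h(s,t)$. This is a controlled path seminorm in the sense of~\cite{Gu04,Gu10}, with the left shifts as derivatives. Clearly $\|1\|_v=1$ and $|F_f[v](t)|\leq\|f\|_v$. The seminorm of a gain is the maximum over its entries.

\begin{lemma}\label{le:A}
If $Q$ is homogeneous of degree $n$, then $\|Q\|_v\leq C^n[Q]_p$.
\end{lemma}

\begin{proof}
Let $n\geq1$. The bound on $|Q_s|_1$ follows from Lemma~\ref{le:basic}(i) and (ii). For $|\zeta|<L$, the coefficient of $\zeta$ in $Q_t-\tau_{t,s}\pi Q_s$ is
\[
 \sum_{k=L}^nF_{\zeta^{-1}(Q_s)^{(k)}}[v](t,s).
\]
By Lemma~\ref{le:basic}(ii) and (iii), the $k$-th term is at most $C^n[Q]_ph^{k-|\zeta|}$ in absolute value. Since $h\leq1$, the claim follows.
\end{proof}

In the next two lemmas $a$ is a polynomial gain with $\|a\|_v\leq1$, and $u=a\cdot v$. Let $u^s$ be the input on $[s,T]$ obtained by applying the gain $\pi a_s$ to $v|_{[s,T]}$. The first lemma is the usual estimate for the lift of a controlled path. Its proof is included in the form needed here.

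\begin{lemma}\label{le:B}
For $|\eta|\leq L$ and $h=h(s,t)$,
\[
 |F_\eta[u](t,s)-F_\eta[u^s](t,s)|\leq Ch^{L+1}.
\]
Moreover $\nu_p(u|_{[s,t]})\leq C_1h$, where $C_1\geq1$ depends only on $p$ and the alphabets.
\end{lemma}

\begin{proof}
Let $b,b'$ be gains of degree less than $L$ with coefficients bounded by $C$. The polynomial $\eta\mix b$ has bounded coefficients, and its words have lengths between $|\eta|$ and $L^2$. A term that contains a coefficient $b_{ji}(\zeta)$ has degree at least $|\eta|+|\zeta|$. Hence \eqref{eq:lyons} gives, for $[r,r']\subseteq[s,t]$,
\begin{equation}\label{eq:frozen}
\begin{aligned}
 |F_{\eta\mix b}[v](r',r)|&\leq Ch^{|\eta|},\\
 |F_{\eta\mix b}[v](r',r)-F_{\eta\mix b'}[v](r',r)|&\leq Ch^{|\eta|}|b-b'|_h.
\end{aligned}
\end{equation}
From time $r\in[s,t]$ on, the inputs $u^s$ and $u^r$ are produced by the gains $\tau_{r,s}\pi a_s$ and $\pi a_r$. These differ by at most $h^L$ in $|\cdot|_h$. Therefore
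\begin{equation}\label{eq:switch}
 |F_\eta[u^s](t,r)-F_\eta[u^r](t,r)|\leq Ch^{L+1}.
\end{equation}

Put $E_\eta(t,s)=F_\eta[u](t,s)-F_\eta[u^s](t,s)$, and argue by induction on $|\eta|\geq1$. Expand both terms by \eqref{eq:chen}. For a factorization $\eta=\alpha\beta$ into nonempty words, the two products differ by at most $Ch^{L+1}$, by the induction hypothesis, \eqref{eq:frozen} and \eqref{eq:switch}. Applying \eqref{eq:switch} once more to the term $\alpha=\eta$ gives
\[
 |E_\eta(t,s)-E_\eta(t,r)-E_\eta(r,s)|\leq C\omega(s,t)^\theta,\qquad\theta=(L+1)/p>1.
\]
A partition of $[s,t]$ into $k+1\geq2$ intervals has an interior point $t_j$ with $\omega(t_{j-1},t_{j+1})\leq2\omega(s,t)/k$. Removing such points one at a time yields
\[
 \Big|E_\eta(t,s)-\sum_jE_\eta(t_{j+1},t_j)\Big|\leq C\omega(s,t)^\theta\sum_{k\geq1}(2/k)^\theta
\]
for every partition. Now $E_\eta(t_{j+1},t_j)=O\big(\nu_1(v|_{[t_j,t_{j+1}]})^2\big)$, with a constant that may depend on $v$ and $a$. This is clear for $|\eta|\geq2$, and for $|\eta|=1$ it holds because the two gains have the same value at $t_j$. So the sum over $j$ tends to zero with the mesh, which proves the first claim.

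With \eqref{eq:frozen} it follows that $|F_\eta[u](t,s)|\leq Ch^{|\eta|}$ for $|\eta|\leq L$. The second claim now follows from the superadditivity of $\omega$.
\end{proof}

\begin{lemma}\label{le:C}
If $Q$ is homogeneous of degree $n$ over $Z$, then $\|Q\mix a\|_v\leq C^n[Q]_p$.
\end{lemma}

\begin{proof}
Let $n\geq1$ and $g=Q\mix a$. Fix $s<t$ and put $h=h(s,t)$. Write $\tau$, $\tau'$ and $\tau''$ for the operator $\tau_{t,s}$ formed with $v$, $u$ and $u^s$, respectively, and let $Q_s$ be formed with $u$. By \eqref{eq:recenter} and \eqref{eq:subst},
\begin{equation}\label{eq:cov}
 g_s=Q_s\mix a_s,\qquad \tau(f\mix\pi a_s)=(\tau''f)\mix(\tau\pi a_s)
\end{equation}
for every polynomial $f$ over $Z$. Indeed, in each identity both sides take the same value on every continuation of the input.

Apply Lemma~\ref{le:A} to the input $\delta_{1/C_1}u$ and undo the dilation. By Lemma~\ref{le:B}, this gives
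\[
 |Q_s|_1\leq B,\qquad|Q_t-\tau'\pi Q_s|_h\leq Bh^L,\qquad\text{where }B=C^n[Q]_p.
\]
The truncation $\pi(f\mix b)$ depends only on $\pi f$ and $\pi b$. The degree count used for \eqref{eq:frozen} shows that, if $|b|_1,|b'|_1\leq C$ and $h\leq1$, then
\[
 |f\mix b|_h\leq C|f|_h,\qquad|f\mix b-f\mix b'|_h\leq C|f|_1|b-b'|_h.
\]
In particular $|g_s|_1\leq CB$. Let $\equiv$ denote equality up to $CBh^L$ in $|\cdot|_h$. Then
\begin{align*}
 g_t=Q_t\mix a_t&\equiv(\tau'\pi Q_s)\mix(\tau\pi a_s)\\
 &\equiv(\tau''\pi Q_s)\mix(\tau\pi a_s)&&\text{by Lemma~\ref{le:B}}\\
 &=\tau(\pi Q_s\mix\pi a_s)&&\text{by \eqref{eq:cov}}\\
 &\equiv\tau\pi(\pi Q_s\mix\pi a_s)=\tau\pi g_s.
\end{align*}
The last approximation discards boundedly many words of length at least $L$, with coefficients at most $CB$. Each such word $\xi$ has $|\tau\xi|_h\leq Ch^L$ by \eqref{eq:lyons}.
\end{proof}

\subsection{Majorants and Fixed Points}

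Lemma~\ref{le:C} measures the gain and the result in the same seminorm, so it can be iterated. For a series or a gain $a$, define the formal power series
\[
 \mathsf M_a(\lambda)=\sum_n\|a^{(n)}\|_v\,\lambda^n.
\]

\begin{proposition}\label{pr:majorant}
For every series $f$ over $Z$, every gain $a$ and every input with $\nu_p(v)\leq1$,
\[
 \mathsf M_{f\mix a}(\lambda)\ll\sum_n[f^{(n)}]_p\,\big(C\lambda(1+\mathsf M_a(\lambda))\big)^n.
\]
\end{proposition}

\begin{proof}
Let $Q=f^{(n)}$. Sort its words by the number $k$ of letters other than $z_0$. For polynomial gains $b$ this gives $Q\mix b=\sum_{k\leq n}\Lambda_k(b,\ldots,b)$, where $\Lambda_k$ is symmetric and $k$-linear. If $\|b\|_v\leq1$, then Lemma~\ref{le:C} for the gains $\lambda b$, $0\leq\lambda\leq1$, and \eqref{eq:interp} give $\|\Lambda_k(b,\ldots,b)\|_v\leq C^n[Q]_p$. The polarization identity costs a factor $k^k/k!\leq e^n$, so
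\[
 \|\Lambda_k(b^1,\ldots,b^k)\|_v\leq C^n[Q]_p\,\|b^1\|_v\cdots\|b^k\|_v.
\]
The polynomial $\Lambda_k(a^{(n_1)},\ldots,a^{(n_k)})$ is homogeneous of degree $n+n_1+\cdots+n_k$. Hence $\mathsf M_{Q\mix a}\ll C^n[Q]_p\lambda^n\sum_{k\leq n}\mathsf M_a^k$. Now sum over $n$.
\end{proof}

\begin{theorem}\label{th:cascade}
If $f$ and the gain $a$ are $p$-convergent, then so is $f\mix a$. Moreover there are $A,\rho_0>0$ such that $\nu_p(a\cdot v)\leq A\nu_p(v)$ and \eqref{eq:subst} holds whenever $\nu_p(v)\leq\rho_0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:A}, $\mathsf M_a$ has a convergent majorant that is independent of the input. By Proposition~\ref{pr:majorant}, so does $\mathsf M_{f\mix a}$. Since $[P]_p\leq\sup_v\|P\|_v$ for homogeneous $P$, the series $f\mix a$ is $p$-convergent.

Write $v=\delta_\rho w$ with $\nu_p(w)=1$, and let $f^N,a^N$ be the truncations to degree at most $N$. Then $a^N\cdot v=\delta_\rho(b\cdot w)$, where $b=\sum_{n\leq N}\rho^na^{(n)}$. For small $\rho$, one has $\|b\|_w\leq A_0$ with $A_0\geq1$ independent of $N$ and $w$. Multiplying an input by $A_0$ multiplies its $p$-variation by at most $A_0$. Thus Lemma~\ref{le:B} gives $\nu_p(a^N\cdot v)\leq C_1A_0\rho$. Since $a^N\cdot v\to a\cdot v$ in $L_1$, all iterated integrals converge, and the bound passes to $a\cdot v$.

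Finally let $N\to\infty$ in $F_{f^N\mix a^N}[v]=F_{f^N}[a^N\cdot v]$. On both sides each homogeneous term converges. For small $\rho$ the terms are dominated by a fixed geometric series: on the left by Proposition~\ref{pr:majorant}, and on the right by the bound just proved.
\end{proof}

\begin{theorem}\label{th:fixed}
Let $b$ be an $\ell\times(m+1)$ matrix of series over $Z$. There is a unique gain $a$ with $a=b\mix a$. If $b$ is $p$-convergent, then so is $a$.
\end{theorem}

\begin{proof}
The equation determines $a^{(n)}$ from the components of lower degree. If $[b^{(n)}]_p\leq KM^n$, then Proposition~\ref{pr:majorant} gives
\[
 \mathsf M_a\ll\frac{K}{1-CM\lambda(1+\mathsf M_a)}.
\]
By induction on the degree, $\mathsf M_a\ll\mathsf A$, where $\mathsf A$ is the power series that satisfies the corresponding equality. It converges by the implicit function theorem, and it does not depend on $v$. Taking the supremum over $v$ in each degree gives $\sum_n[a^{(n)}]_p\lambda^n\ll\mathsf A$.
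\end{proof}

\begin{corollary}\label{co:group}
The purely improper $p$-convergent elements of $\ser{m}{X}$ form a group under $\star$.
\end{corollary}

\begin{proof}
Products are covered by Theorem~\ref{th:cascade} and Proposition~\ref{pr:classes}(ii). The inverse $a'=a^{\star-1}$ solves $a'=a^{\shuffle-1}\mix a'$, so Theorem~\ref{th:fixed} applies.
\end{proof}

\begin{example}\label{ex:real}
Let $c$ be realized by an analytic system $\dot z=\sum_{i=0}^mg_i(z)u_i$, $y=\psi(z)$, with $z(0)=0\in\R^\ell$. Substitute the letters $z_1,\ldots,z_\ell$ into the Taylor series of $\psi$ and of the matrix $b=(g_0,\ldots,g_m)$. The resulting series are $p$-convergent by Proposition~\ref{pr:classes}(iv). The gain $a$ with $\dot z=a\cdot u$ satisfies $a=b\mix a$, and $c=\psi\mix a$. Hence $c$ is $p$-convergent for every $p$.
\end{example}

\section{Chen--Fliess Series Under Multiplicative Feedback}\label{sec:loop}

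\subsection{The Closed Loop}

Let $c\in\ser{q}{X}$ and $d\in\ser{m}{X'}$, and consider the loop
\begin{equation}\label{eq:loop}
 y=F_c[u],\qquad u_i=v_iF_{d_i}[\dot y],\quad i=1,\ldots,m.
\end{equation}
A generating series $e$ for the map $v\mapsto y$ should satisfy
\begin{equation}\label{eq:fix}
 e=c\mix(d\diamond e).
\end{equation}
The component $(d\diamond e)^{(n)}$ involves only components of $e$ of degree at most $n$. Hence \eqref{eq:fix} determines $e$ degree by degree. Its unique solution is denoted by $c\dfb d$.

\begin{theorem}\label{th:main}
Let $p\geq1$, and let $c$ and $d$ be $p$-convergent. Then $e=c\dfb d$ is $p$-convergent, and there are $r,\rho,K_0>0$ with the following properties.
\begin{enumerate}[(i)]
\item If $\nu_p(v)\leq\rho$, then \eqref{eq:loop} has exactly one solution with $\nu_p(u)\leq r$. Its output satisfies
\[
 \sup_t\Big|y(t)-\sum_{|\eta|\leq N}e(\eta)F_\eta[v](t)\Big|\leq K_02^{-N}\quad\text{for all }N.
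\]
\item If $\nu_p(v^k)\leq\rho$ and $v^k\to\mathbf v$, then the outputs converge uniformly to $F_e[\mathbf v]$.
\item If $d$ is purely improper, then
\begin{equation}\label{eq:formula}
 c\dfb d=c\mix\big(d^{\shuffle-1}\diamond c\big)^{\star-1}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The gain $\nabla c$ is $p$-convergent by Proposition~\ref{pr:classes}(ii). So $b=d\diamond c$ is $p$-convergent by Theorem~\ref{th:cascade}. Theorem~\ref{th:fixed}, applied to the diagonal matrix defined by $b$, gives a $p$-convergent vector $a$ with $a=b\mix a$. By \eqref{eq:ident}, $d\diamond(c\mix a)=b\mix a=a$. Hence $e=c\mix a$, and $e$ is $p$-convergent.

\smallskip
(i) Let $[b^{(n)}]_p\leq KM^n$. For small $\nu_p(u)$, termwise integration shows that $y=F_c[u]$ is absolutely continuous with $\dot y=\nabla c\cdot u$. Choose $r\leq1/(44M)$ so that this holds, together with $F_d[\dot y]=F_b[u]$, whenever $\nu_p(u)\leq r$. For such $u$ the loop reduces to
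\begin{equation}\label{eq:reduced}
 u_i=v_iF_{b_i}[u].
\end{equation}
If $\rho$ is small, Theorem~\ref{th:cascade} shows that $u=a\cdot v$ satisfies $\nu_p(u)\leq r$, $F_b[u]=F_a[v]$ and $F_c[u]=F_e[v]$. Thus $u$ is a solution with output $F_e[v]$. After decreasing $\rho$, the error bound is the tail of a geometric series.

Let $u'$ be another solution with $\nu_p(u')\leq r$. Let $s$ be the largest time such that $u=u'$ almost everywhere on $[0,s]$, and suppose that $s<T$. Re-expand $b$ at time $s$ along $u$, by putting $\beta^{(k)}=\sum_{n\geq k}((b^{(n)})_s)^{(k)}$. Lemma~\ref{le:basic}(ii) gives $[\beta^{(k)}]_p\leq2K(22M)^k$, so $\beta$ is locally convergent. The same bound justifies the rearrangement $F_b[u](t)=F_\beta[u](t,s)$ for $t$ close to $s$, and likewise for $u'$.

Let $\Delta=\sum_i\|u_i-u_i'\|_{L_1[s,t]}$, and let $R$ bound the $1$-variation of both inputs on $[s,t]$. Changing one factor at a time gives
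\[
 |F_\eta[u](t',s)-F_\eta[u'](t',s)|\leq\Delta\,\frac{(2R)^{|\eta|-1}}{(|\eta|-1)!},\qquad s\leq t'\leq t.
\]
For $t$ close to $s$ it follows that $|F_b[u]-F_b[u']|\leq K'\Delta$ on $[s,t]$, with $K'$ independent of $t$. By \eqref{eq:reduced}, $\Delta\leq K'\nu_1(v|_{[s,t]})\Delta$. Hence $\Delta=0$ for some $t>s$, which contradicts the choice of $s$.

\smallskip
(ii) The bound in (i) is uniform in $k$, and every partial sum converges uniformly as $k\to\infty$.

\smallskip
(iii) By \eqref{eq:ident}, $d^{\shuffle-1}\diamond c=b^{\shuffle-1}$ and $b^{\shuffle-1}\star a=a\shuffle(b\mix a)^{\shuffle-1}=1$.
\end{proof}

For an arbitrary $d$, let $c\fb d$ denote the unique solution of $e=c\mix(d\circ e)$. For purely improper $d$ this is the series \eqref{eq:EV}.

\begin{corollary}\label{co:EV}
Let $c$ be $p$-convergent and $d$ locally convergent. Then $c\fb d$ is $p$-convergent, and parts (i) and (ii) of Theorem~\ref{th:main} hold for the loop $y=F_c[u]$, $u_i=v_iF_{d_i}[y]$ with $e=c\fb d$.
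\end{corollary}

\begin{proof}
Take $y^0=c(\one)$ in Lemma~\ref{le:embed}. Since $e(\one)=y^0$, one has $c\fb d=c\dfb(d\circ\iota)$.
\end{proof}

\rem An analytic static controller $u_i=v_ig_i(y)$, as in~\cite{V22}, is the case $d=g(\iota)$ of \eqref{eq:loop}. It is covered by Proposition~\ref{pr:classes}(iv). The class \eqref{eq:loop} also contains gains such as $1+\int y_1\,dy_2$. This gain is not continuous in the uniform norm of $y$, so it is not a product of an analytic static and a locally convergent dynamic controller.

\subsection{The Transformation Group and Its Maximality}

\begin{theorem}\label{th:action}
For all series $c,d,d'$, one has $c\dfb1=c$ and $(c\dfb d)\dfb d'=c\dfb(d\shuffle d')$. Consequently the shuffle group of purely improper $p$-convergent controllers acts on the $p$-convergent plants.
\end{theorem}

\begin{proof}
The first identity is clear. Let $e=c\dfb d$ and $e'=e\dfb d'$, and put $a=d\diamond e$, $a'=d'\diamond e'$. By \eqref{eq:star}, $e'=c\mix(a\star a')$. By \eqref{eq:ident},
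\[
 a\star a'=a'\shuffle\big(d\diamond(e\mix a')\big)=(d\shuffle d')\diamond e'.
\]
Thus $e'$ solves \eqref{eq:fix} for the controller $d\shuffle d'$. The last claim follows from Theorem~\ref{th:main} and Proposition~\ref{pr:classes}(ii).
\end{proof}

The converse below assumes no series representation of the controller. Fix $y^0\in\R^q$. A \emph{law} $\Gamma$ assigns a continuous function $\Gamma[y]:[0,T]\to\R^m$ to each absolutely continuous $y:[0,T]\to\R^q$ with $y(0)=y^0$ and $\nu_p(\dot y)$ sufficiently small. It is required that $\Gamma[y](t)$ depend only on $y|_{[0,t]}$, and that $\Gamma_i[y](0)\neq0$ for all $i$.

\begin{theorem}\label{th:maximal}
Let $m\geq q$. The following statements about a law $\Gamma$ are equivalent.
\begin{enumerate}[(a)]
\item For each $p$-convergent plant $c$ with $c(\one)=y^0$ there is a $p$-convergent $e$ such that, for all $v$ of sufficiently small $p$-variation, $F_e[v]$ is the output of a solution of $y=F_c[u]$, $u_i=v_i\Gamma_i[y]$.
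\item There is a purely improper $p$-convergent $d$ such that $\Gamma[y]=F_d[\dot y]$ whenever $\nu_p(\dot y)$ is sufficiently small.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} shows that (b) implies (a). Assume (a). Choose $q$ of the input channels, take the plant that integrates them, and set the other external inputs to zero. Every channel belongs to such a choice. So it suffices to treat the case $m=q$ with $c_i=y_i^0+x_i$.

For small $v$ and $y=F_e[v]$, the loop equation says that, almost everywhere,
\[
 F_{\partial_0e_i}[v]+\sum_{j=1}^mv_jF_{\partial_je_i}[v]=\dot y_i=v_i\Gamma_i[y].
\]
Fix $t$, continue $v|_{[0,t]}$ for a short time by an arbitrary constant vector $w$, and take the limit from the right at $t$. Continuity and causality give
\[
 F_{\partial_0e_i}[v](t)+\sum_{j=1}^mw_jF_{\partial_je_i}[v](t)=w_i\Gamma_i[y](t)\qquad\text{for all }w\in\R^m.
\]
Hence $\Gamma[y]=F_a[v]$ and $\dot y=a\cdot v$, where $a_i=\partial_ie_i$. The vector $a$ is $p$-convergent and purely improper. By Corollary~\ref{co:group}, so is $a'=a^{\star-1}$.

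Let $u$ be any input of small $p$-variation. By Theorem~\ref{th:cascade}, $v=a'\cdot u$ is small and $a\cdot v=u$. Therefore $\Gamma[y^0+\int u]=F_a[v]=F_{a\mix a'}[u]$. After renaming the letters, $d=a\mix a'$ satisfies (b).
\end{proof}

\section{Invariance of the Roughness Index}\label{sec:index}

\begin{definition}
The \emph{roughness index} of a locally convergent series $c$ is
\[
 p^*(c)=\sup\{p\geq1 : c\text{ is $p$-convergent}\}\in[1,\infty].
\]
\end{definition}

\begin{theorem}\label{th:invariant}
Let $d$ be purely improper and locally convergent. For every $p\geq1$, the series $c\fb d$ is $p$-convergent if and only if $c$ is. In particular, $p^*(c\fb d)=p^*(c)$ for locally convergent $c$.
\end{theorem}

\begin{proof}
One direction is Corollary~\ref{co:EV}. For the other, Theorem~\ref{th:action} gives $c=(c\fb d)\dfb(d\circ\iota)^{\shuffle-1}$, and Theorem~\ref{th:main} applies.
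\end{proof}

The index can be computed for a family of series whose iterated integrals are nonnegative. With $V(t)=\int_0^tv_1$, $t_0=s$ and $t_{k+1}=t$,
\begin{equation}\label{eq:explicit}
 F_{x_1^{n_k}x_0\cdots x_0x_1^{n_0}}[v](t,s)=\int_{s<t_1<\cdots<t_k<t}\ \prod_{j=0}^k\frac{(V(t_{j+1})-V(t_j))^{n_j}}{n_j!}\,dt_1\cdots dt_k.
\end{equation}
By approximation, this also holds for Stratonovich integrals when $V$ is a Brownian motion. The integrand is nonnegative for the words $\eta_{\ell,k}=x_1^{2\ell}(x_0x_1^{2\ell})^k$, where $\ell,k\geq1$.

\begin{lemma}\label{le:lower}
Fix $\ell\geq1$.
\begin{enumerate}[(i)]
\item There is $\gamma>0$ such that $[\eta_{\ell,k}]_p\geq\gamma^k(k!)^{-1-2\ell/p}$ for all $k$.
\item Let $V$ be a Brownian motion and $T>0$. Almost surely there is $\gamma>0$ such that the integral of $\eta_{\ell,k}$ over $[0,T]$ is at least $\gamma^k(k!)^{-1-\ell}$ for infinitely many $k$.
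\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $[0,1]$, let $V$ alternate between $0$ and $k^{-1/p}$ along $k+2$ plateaus and $k+1$ linear ramps, all of the same duration. Let the other inputs vanish. By \eqref{eq:explicit}, $|F_\zeta[v](t,s)|\leq(t-s+\operatorname{osc}_{[s,t]}V)^{|\zeta|}$. Over any partition, the $p$-th powers of the oscillations add up to at most $(k+1)/k$. Hence $\nu_p(v)$ is bounded independently of $k$. Restricting $t_j$ to the $j$-th interior plateau gives
\[
 F_{\eta_{\ell,k}}\langle v\rangle\geq(2k+3)^{-k}\big(k^{-2\ell/p}/(2\ell)!\big)^{k+1}.
\]

(ii) Restrict $t_j$ to $[(j-1)T/k,jT/k]$, and apply Jensen's inequality to the logarithm of the integrand. By Brownian scaling, the average of $\big|\log|\sqrt{k/T}\,(V(t_{j+1})-V(t_j))|\big|$ over this box has expectation bounded independently of $j$ and $k$. Thus the logarithm of the integral is at least $-(1+\ell)k\log k-kY_k$, where $Y_k\geq0$ and $\sup_k\mathbb EY_k<\infty$. By Fatou's lemma, $\liminf_kY_k<\infty$ almost surely.
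\end{proof}

\begin{theorem}\label{th:threshold}
For $s\geq0$, the series $c_s=\sum_{\ell,k\geq1}(|\eta_{\ell,k}|!)^s\,\eta_{\ell,k}$ has Gevrey order $s$, and it is $p$-convergent if and only if $sp\leq1$. In particular, $p^*(c_s)=1/s$ for $0\leq s\leq1$.
\end{theorem}

\begin{proof}
If $sp\leq1$, apply Proposition~\ref{pr:classes}(iii). Otherwise choose $\ell$ such that $\sigma=s(2\ell+1)-1-2\ell/p>0$. Let $n=|\eta_{\ell,k}|=(2\ell+1)k+2\ell$, so that $n!\geq(k!)^{2\ell+1}$. All the terms of $F_{c_s}$ are nonnegative. Hence Lemma~\ref{le:lower}(i) gives $[c_s^{(n)}]_p\geq\gamma^k(k!)^\sigma$, which is not exponentially bounded.
\end{proof}

The Gevrey order, by contrast, is not invariant, and the grouping by word length in Theorem~\ref{th:main} cannot be dropped.

\begin{example}\label{ex:cubic}
Let $c=(1+x_1)^{\shuffle3}$ and $d=1+x'_1$. The closed loop $e=c\fb d$ is realized by
\[
 \dot z=vw,\qquad\dot w=z^3,\qquad y=z^3,\qquad z(0)=w(0)=1.
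\]
The shifts $\partial_1$ and $\partial_0$ act as $w\,\partial/\partial z$ and $z^3\,\partial/\partial w$. Applying $\partial_1$ twice and then $\partial_0$ sends $z^{j+3}w^j$ to $(j+3)(j+2)^2z^{j+4}w^{j+1}$. Therefore $e(\eta_{1,k})\geq(k!)^3$.

By Lemma~\ref{le:lower}(i), the subseries $\sum_ke(\eta_{1,k})\eta_{1,k}$ is not $p$-convergent for any $p>1$. By Theorem~\ref{th:necessary}, the terms $e(\eta)F_\eta\langle\mathbf v\rangle$ are then unbounded for some $p$-rough inputs of arbitrarily small size. By Lemma~\ref{le:lower}(ii), they are almost surely unbounded along Brownian motion at each fixed time $T>0$. Nevertheless $e$ is $p$-convergent for every $p$, by Corollary~\ref{co:EV}.
\end{example}

\section{White Noise Inputs}\label{sec:noise}

Let $B$ be a standard Brownian motion in $\R^m$ with its usual filtration. Write $F_\eta[\dot B]$ for its Stratonovich iterated integrals. The multiplicative dynamic loop becomes
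\begin{equation}\label{eq:sloop}
 y=F_c[\dot U],\qquad dU_i=F_{d_i}[y]\,dB_i,
\end{equation}
where $F_c[\dot U]$ is formed from the Stratonovich iterated integrals of $U$. Corollary~\ref{co:EV} applies path by path to all plants with $p^*(c)>2$, and so to all plants of Gevrey order $s<1/2$. By Theorem~\ref{th:threshold}, it does not cover all plants of order $1/2$.

\begin{theorem}\label{th:noise}\hfill
\begin{enumerate}[(i)]
\item Let $c$ have Gevrey order $1/2$, let $d$ be locally convergent, and put $e=c\fb d$. There is an almost surely positive stopping time $\sigma$ such that, almost surely, $\sum_nF_{e^{(n)}}[\dot B]$ converges uniformly on $[0,\sigma]$ to a solution of \eqref{eq:sloop}.
\item For each $s>1/2$ there are a plant of Gevrey order $s$ and a locally convergent controller for which this sum diverges almost surely at every fixed time $T>0$.
\end{enumerate}
\end{theorem}

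\begin{proof}
(i) The homogeneous components are estimated together, as one process with values in a Hilbert algebra. Let $\mathcal A$ be the space of real power series $f=\sum_nf_n\eps^n$ with $\|f\|^2=\sum_n(1+n)^2f_n^2<\infty$. The inequalities of Cauchy--Schwarz and Young give
\[
 \sum_n|f_n|\leq2\|f\|,\qquad\|fg\|\leq4\|f\|\,\|g\|,\qquad\|\eps^nf\|\leq(n+1)\|f\|.
\]
They also hold in the truncated algebras $\mathcal A_N=\R[\eps]/(\eps^{N+1})$. The constants below may depend on $c$ and $d$, but not on $N$.

Put $a=d\circ e$, and define
\[
 \mathsf y=\sum_nF_{e^{(n)}}[\dot B]\,\eps^n,\qquad\mathsf a=\sum_nF_{a^{(n)}}[\dot B]\,\eps^n.
\]
Stratonovich integrals obey the ordinary product rule. So the equations $a=d\circ e$ and $e=c\mix a$ give, coefficient by coefficient,
\begin{equation}\label{eq:algloop}
 \mathsf a=\sum_\eta d(\eta)\eps^{|\eta|}F_\eta[\mathsf y],\qquad\mathsf y=\sum_\eta c(\eta)\eps^{|\eta|}J_\eta,
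\end{equation}
where the $J_\eta$ are the Stratonovich iterated integrals of $dt$ and the $\mathsf a_i\,dB_i$. The coefficients of $\mathsf a$ are continuously differentiable in time. In It\^o form, therefore, $J_\one=1$ and
\begin{equation}\label{eq:ito}
 J_{x_0\eta}=\int J_\eta\,dt,\qquad J_{x_i\eta}=\int\mathsf a_iJ_\eta\,dB_i+\frac12\int\mathsf a_i^2J_{\partial_i\eta}\,dt\quad(i\geq1).
\end{equation}
The last term is absent unless $\eta$ begins with $x_i$.

Work first in $\mathcal A_N$, and put $H_N(t)=\int_0^t(1+\sum_j\|\mathsf y_j\|)\,dr$. Then $\|F_\eta[\mathsf y](t)\|\leq(4H_N(t))^{|\eta|}/|\eta|!$. Since $d$ is locally convergent, there are $\beta,A>0$ such that $\|\mathsf a_i(t)\|\leq A$ as long as $H_N(t)\leq\beta$. Let $\sigma_N$ be the time at which $H_N$ reaches $\beta$, and put
\[
 \mu_n(t)=\max_{|\eta|=n}\ \mathbb E\sup_{r\leq t\wedge\sigma_N}\|J_\eta(r)\|^2,\qquad\mu_{-1}=0.
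\]
Apply Doob's inequality, the It\^o isometry and Minkowski's inequality to \eqref{eq:ito}. Their constants do not depend on the dimension of the Hilbert space. For $t\leq1$ and $n\geq1$ this gives
\[
 \mu_n(t)\leq C\int_0^t\mu_{n-1}(r)\,dr+C\Big(\int_0^t\mu_{n-2}(r)^{1/2}\,dr\Big)^2.
\]
Choose $C_2$ with $C/C_2+4C/C_2^2\leq1$. Since $\mu_0=1$ and $n^2(n-2)!\geq n!$, induction yields
\begin{equation}\label{eq:moment}
 \mu_n(t)\leq(C_2t)^n/n!.
\end{equation}
As $c$ has Gevrey order $1/2$, there is $t_0\in(0,1]$ such that
\begin{equation}\label{eq:sum}
 \sum_\eta|c(\eta)|\ \mathbb E\sup_{r\leq t_0\wedge\sigma_N}\|\eps^{|\eta|}J_\eta(r)\|\leq C.
\end{equation}
By \eqref{eq:algloop} and Markov's inequality, for $t\leq t_0$,
\[
 \mathbb P(\sigma_N\leq t)\leq\beta^{-1}\mathbb EH_N(t\wedge\sigma_N)\leq Ct.
\]
The times $\sigma_N$ decrease with $N$. Hence $\sigma=t_0\wedge\inf_N\sigma_N$ is a stopping time with $\mathbb P(\sigma<t)\leq Ct$ for $t\leq t_0$. In particular $\sigma>0$ almost surely.

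On $[0,\sigma]$ the process $\mathsf a$ is bounded in $\mathcal A$ itself. Thus \eqref{eq:ito} holds in $\mathcal A$, and monotone convergence gives \eqref{eq:sum} in $\mathcal A$ with $\sigma$ in place of $\sigma_N$. Almost surely, both series in \eqref{eq:algloop} therefore converge in $\mathcal A$, uniformly on $[0,\sigma]$. In particular $\|\mathsf y_j\|$ is bounded there. By the Cauchy--Schwarz inequality, $\sum_nF_{e^{(n)}}[\dot B]$ converges uniformly. Evaluation at $\eps=1$ is a continuous algebra homomorphism on $\mathcal A$, and it turns \eqref{eq:algloop} into \eqref{eq:sloop}.

\smallskip
(ii) Take the plant $c_s$ of Theorem~\ref{th:threshold} and $d=1$, so that $e=c_s$. Choose $\ell$ with $s(2\ell+1)>1+\ell$. All the terms are nonnegative, and by Lemma~\ref{le:lower}(ii) they are almost surely unbounded.
\end{proof}

\rem Theorem~\ref{th:noise}(i) asserts that the series converges and solves the loop. In contrast to Theorem~\ref{th:main}, uniqueness of the solution is not claimed at this endpoint.

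\begin{thebibliography}{99}

\bibitem{BZ} F.~Baudoin and X.~Zhang, Taylor expansion for the solution of a stochastic differential equation driven by fractional Brownian motions, \emph{Electron. J. Probab.} 17 (2012), no.~51.

\bibitem{BA} G.~Ben Arous, Flots et s\'eries de Taylor stochastiques, \emph{Probab. Theory Related Fields} 81 (1989), 29--77.

\bibitem{CDLF} T.~Cass, B.~K.~Driver, C.~Litterer and E.~Rossi Ferrucci, A combinatorial approach to geometric rough paths and their controlled paths, \emph{J. London Math. Soc.} 106 (2022), 936--981.

\bibitem{CQ} L.~Coutin and Z.~Qian, Stochastic analysis, rough path analysis and fractional Brownian motions, \emph{Probab. Theory Related Fields} 122 (2002), 108--140.

\bibitem{CST} C.~Cuchiero, S.~Svaluto-Ferro and J.~Teichmann, Signature SDEs from an affine and polynomial perspective, arXiv:2302.01362.

\bibitem{DGG} L.~A.~Duffaut Espinosa, W.~S.~Gray and O.~R.~Gonz\'alez, On Fliess operators driven by $L_2$-It\^o processes, \emph{Stochastics} 84 (2012), 507--532.

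\bibitem{EGV} K.~Ebrahimi-Fard, W.~S.~Gray and Venkatesh G.~S., On the post-Lie structure in SISO affine feedback control systems, arXiv:2311.04070.

\bibitem{EV} K.~Ebrahimi-Fard and Venkatesh G.~S., A formal power series approach to multiplicative dynamic feedback interconnection, arXiv:2301.04949.

\bibitem{Fl} M.~Fliess, Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives, \emph{Bull. Soc. Math. France} 109 (1981), 3--40.

\bibitem{FV} P.~K.~Friz and N.~B.~Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.

\bibitem{GE17} W.~S.~Gray and K.~Ebrahimi-Fard, SISO output affine feedback transformation group and its Fa\`a di Bruno Hopf algebra, \emph{SIAM J. Control Optim.} 55 (2017), 885--912.

\bibitem{GE21} W.~S.~Gray and K.~Ebrahimi-Fard, Generating series for networks of Chen--Fliess series, arXiv:2007.00743.

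\bibitem{Gu04} M.~Gubinelli, Controlling rough paths, \emph{J. Funct. Anal.} 216 (2004), 86--140.

\bibitem{Gu10} M.~Gubinelli, Ramification of rough paths, \emph{J. Differential Equations} 248 (2010), 693--721.

\bibitem{KLP} J.~Kalsi, T.~Lyons and I.~Perez Arribas, Optimal execution with rough path signatures, \emph{SIAM J. Financial Math.} 11 (2020), 470--493.

\bibitem{LL} X.-D.~Li and T.~J.~Lyons, Smoothness of It\^o maps and diffusion processes on path spaces (I), \emph{Ann. Sci. \'Ecole Norm. Sup.} 39 (2006), 649--677.

\bibitem{Ly} T.~J.~Lyons, Differential equations driven by rough signals, \emph{Rev. Mat. Iberoamericana} 14 (1998), 215--310.

\bibitem{TG} M.~Thitsa and W.~S.~Gray, On the radius of convergence of interconnected analytic nonlinear input-output systems, \emph{SIAM J. Control Optim.} 50 (2012), 2786--2813.

\bibitem{V22} Venkatesh G.~S., A formal power series approach to multiplicative dynamic and static output feedback, arXiv:2207.08300.

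\bibitem{V24} Venkatesh G.~S., On structural non-commutativity in affine feedback of SISO nonlinear systems, arXiv:2403.17730.

\bibitem{VG} Venkatesh G.~S. and W.~S.~Gray, Formal power series approach to nonlinear systems with additive static feedback, arXiv:2110.10034.

\bibitem{Yo} L.~C.~Young, An inequality of the H\"older type, connected with Stieltjes integration, \emph{Acta Math.} 67 (1936), 251--282.

\end{thebibliography}

\end{document}
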